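# SHORT PROOFS FOR CLUSTERING WITH SKEWED COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $(k,z)$-clustering on datasets in which $s$ clusters carry almost all of the optimal cost. The paper *Clustering on Skewed Cost Distributions* states that $(s,1-\varepsilon^{z+1})$-skewed datasets admit a $(1+\varepsilon)$-approximation in time $(nk/\varepsilon)^{O(s+1/\varepsilon)}$ for discrete centers and $\tilde O(nk)+(k\log n)^{\tilde O(s+1/\varepsilon)}$ for continuous centers. We give a short proof of both statements. The idea is to multiply the cost of using the $k-s$ cheap centers by a constant. Skewness makes this affordable and is needed nowhere else. In the fixed-dimensional setting of that paper, our proof requires only $(s,1-\varepsilon)$-skewness for every $z$, and it removes $1/\varepsilon$ from both exponents.

## 1 INTRODUCTION

Clustering summarizes a dataset by a few representative centers. In $(k,z)$-clustering one seeks a set $C$ of at most $k$ centers minimizing $\sum_{x\in X}\operatorname{dist}(x,C)^z$. The centers come from a given finite set in the discrete problem and from $\mathbb R^d$ in the continuous problem. The cases $z=1$ and $z=2$ are $k$-median and $k$-means.

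The general problem is APX-hard, which motivates the study of structured inputs. The source paper [CSCD] calls a dataset $(s,1-\delta)$-skewed if its $s$ most expensive optimal clusters account for at least a $1-\delta$ fraction of the cost. Its algorithm guesses the centers of these clusters and finds the others by local search. Its proof carries out the swap analysis for $z=1$, again for general $z$, and again for approximate local optima. For the continuous problem it also develops a sampling scheme intended to preserve skewness. We show that one swap inequality and one rounding map suffice. Earlier work and the origins of our tools are discussed in Appendix A.

### 1.1 OUR CONTRIBUTIONS

As in [CSCD], $d$ and $z\ge1$ are constants, and $X$ consists of $n$ points of $[\Delta]^d$ with $\Delta=\operatorname{poly}(n)$. We take $1\le s\le k\le n$.

**Theorem 1.1.** *Let $\varepsilon\in(0,1]$, and let $T$ be a set of $\operatorname{poly}(n)$ candidate centers. If $X$ is $(s,1-\varepsilon)$-skewed, a deterministic algorithm finds a $(1+\varepsilon)$-approximate discrete $(k,z)$-clustering in time $(n/\varepsilon)^{O(s)}$.*

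**Theorem 1.2.** *Let $\varepsilon\in(0,1]$. If $X$ is $(s,1-\varepsilon)$-skewed, a randomized algorithm finds a $(1+\varepsilon)$-approximate continuous $(k,z)$-clustering with probability at least $0.99$, in time $\tilde O(nk)+(\varepsilon^{-1}k\log n)^{O(s)}$.*

These contain Theorems 1.1 and 1.2 of [CSCD], including their clauses for $z=1$. Indeed, $\varepsilon^{z+1}\le\varepsilon$ and $\varepsilon^{-O(s)}=2^{\tilde O(s+1/\varepsilon)}$. For $\varepsilon>1$, use $\varepsilon=1$, where the skewness hypothesis is vacuous. The only external result in the proof is the guarantee of $k$-means++ seeding, used for Theorem 1.2.

**Inflating the cheap centers.** Let $A$ be the guessed centers and $B$ the others. We charge a point $\min\{\operatorname{dist}(x,A)^z,\lambda\operatorname{dist}(x,B)^z\}$. On an $(s,1-\varepsilon)$-skewed dataset, $\lambda=3/2$ raises the optimum by a factor of at most $1+\varepsilon/2$. All later steps hold for arbitrary datasets, so a coreset need not preserve skewness.

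**Swaps of constant size.** We run local search with $\lambda=5/4$. The true cost ($\lambda=1$) of a local optimum is then at most the optimum for $\lambda=3/2$. The gaps between these three numbers absorb the reassignment errors, so the swap size is independent of $\varepsilon$. The geometric input is one partition lemma, which we prove in full.

**Arbitrary metrics.** Some restriction on the dimension is necessary for the constants stated in [CSCD], unless P = NP (Remark 6.2). The swap analysis in Appendix D of that paper works in any metric, but it uses stronger hypotheses than those stated: $\delta\le\varepsilon/100$ for $z=1$, and $\delta\le\varepsilon^{z+1}/(100\xi')$ with $\xi'\ge(400z)^z$ in general. The next theorem contains this dimension-free version. Its proof is a single greedy exchange and is independent of the proofs of Theorems 1.1 and 1.2.

**Theorem 1.3.** *In any metric space, a deterministic algorithm finds a $(1+14^z\delta)$-approximate discrete $(k,z)$-clustering of an $(s,1-\delta)$-skewed dataset in time $|T|^s\operatorname{poly}(n,|T|,\log\Lambda)$. Here $\Lambda$ is the ratio of the largest to the smallest nonzero distance in $X\cup T$.*

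## 2 PRELIMINARIES

Let $\mathbb L=\{0,\dots,\Delta\}^d$, and let $\triangle$ denote symmetric difference. Datasets may be multisets, stored as distinct *locations* with multiplicities. Running times count arithmetic operations. We write $\operatorname{Cost}(X,C)=\sum_{x\in X}\operatorname{dist}(x,C)^z$, and $\mathrm{OPT}$ for its minimum over sets $C\subseteq T$ of size at most $k$. In the continuous problem, $T=\mathbb R^d$.

**Definition 2.1** (Inflated cost). *For $\lambda\ge1$, with $\operatorname{dist}(x,\emptyset)=\infty$, let*
$$\Phi_\lambda(X;A,B)=\sum_{x\in X}\min\{\operatorname{dist}(x,A)^z,\ \lambda\operatorname{dist}(x,B)^z\}.$$
*Let $V_\lambda(X,T)$ be its infimum over $A,B\subseteq T$ with $|A|\le s$ and $|B|\le k-s$.*

Thus $\Phi_1(X;A,B)=\operatorname{Cost}(X,A\cup B)$ and $\Phi_1\le\Phi_\lambda\le\lambda\Phi_1$. We assume $|T|\ge k$, since otherwise it is optimal to return $T$. Adding centers never increases $\Phi_\lambda$, so we may require $|A|=s$ and $|B|=k-s$.

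Suppose $X$ is $(s,1-\delta)$-skewed. Take $A$ to be the centers of the $s$ most expensive optimal clusters and $B$ to be the other optimal centers. Sending each point to its optimal center gives
$$V_\lambda(X,T)\le\bigl(1+(\lambda-1)\delta\bigr)\,\mathrm{OPT}.\tag{1}$$
This is our only use of skewness.

## 3 ONE CONSTRUCTION FOR CORESET AND CANDIDATE CENTERS

Let $G\subseteq\mathbb L$ be nonempty and $\beta\in(0,1]$. For $y\in[0,\Delta]^d$ with $r=\operatorname{dist}(y,G)$, define $\pi_{G,\beta}(y)$ as follows. If $r<\beta$, it is a nearest point of $G$. Otherwise, round each coordinate of $y$ down to a multiple of $h$, where $h$ is the largest number $2^i$, $i\in\mathbb Z$, not exceeding $\beta r/\sqrt d$.

**Lemma 3.1.** *The map $\pi=\pi_{G,\beta}$ has the following properties.*

1. *Its image lies in a set $\operatorname{Net}(G,\beta)$ of size $O(|G|\beta^{-d}\log(2\Delta/\beta))$, which can be listed within the same time bound.*
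2. *If $y\in\mathbb L$, then $\pi(y)\in\mathbb L$ and $\operatorname{dist}(y,\pi(y))\le\beta\operatorname{dist}(y,G)$.*
3. *For all $y$ and all $g\in G$, we have $\operatorname{dist}(g,\pi(y))\le(1+2\beta)\operatorname{dist}(g,y)$.*

We apply this map once to the data and once to the centers.

**Lemma 3.2.** *Fix a constant $\lambda\ge1$, let $\beta\in(0,1/2]$, and put $K=\beta^{-1}k\log n$. In time $\tilde O(nk)+K^{O(1)}$ one can compute a multiset $S$ of $n$ points of $\mathbb L$ with $K^{O(1)}$ locations, and a set $T$ of size $K^{O(1)}$, such that with probability at least $0.99$,*
$$V_\lambda(S,T)\le(1+O(\beta))\,V_\lambda(X,\mathbb R^d)$$
*and $\operatorname{Cost}(X,P)\le(1+O(\beta))\operatorname{Cost}(S,P)$ for all $P$ with $1\le|P|\le k$.*

## 4 INFLATED LOCAL SEARCH ALGORITHM

To compare current centers $B$ with target centers $O$, we partition their difference into small swaps. The next lemma is a streamlined form of the structure theorem of Friggstad, Rezapour and Salavatipour (2019). Its randomness is used only in the analysis.

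**Lemma 4.1.** *For each $\eta\in(0,1)$ there is $t=t(\eta,d)$ with the following property. Let $O\ne B$ be finite subsets of $\mathbb R^d$ of equal size. There is a random partition of $O\triangle B$ into parts $Q$ with $|Q|\le t$ and $|Q\cap O|=|Q\cap B|$ such that, for all $o\in O$ and $b\in B$, the quantity*
$$e(o,b)=\max_Q\operatorname{dist}(\{o,b\},\,B\triangle Q)$$
*is always at most $2\operatorname{dist}(o,b)$ and has expectation at most $\eta\operatorname{dist}(o,b)$.*

The distance between two sets here is that of their closest pair. From now on we fix $\eta=5^{-z-1}$, so $t$ is a constant.

**Lemma 4.2.** *For any dataset $S$ and any nonempty finite $A$, write $\Phi_\lambda(\cdot)=\Phi_\lambda(S;A,\cdot)$. The partition of Lemma 4.1 satisfies*
$$\mathbb E\sum_Q\bigl(\Phi_{5/4}(B\triangle Q)-\Phi_{5/4}(B)\bigr)\le\Phi_{3/2}(O)-\Phi_1(B).$$

At a local optimum the left side is nonnegative. To bound the running time, we accept only substantial improvements.

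---
**Algorithm 1** InflatedLocalSearch$(S,T,k,s,\beta)$

1. If $S$ has at most $k$ locations, return a nearest candidate for each.
2. For each $A\subseteq T$ with $|A|=s$:
   - Let $B$ consist of the $k-s$ candidates closest to $S$.
   - While some $B'\subseteq T$ with $|B'|=|B|$ and $|B\triangle B'|\le t$ has $\Phi_{5/4}(S;A,B')<(1-\frac{\beta}{4k})\,\Phi_{5/4}(S;A,B)$, replace $B$ by $B'$.
   - Record $A\cup B$.
3. Return the recorded set of least cost on $S$.
---

**Lemma 4.3.** *Let $S$ be a multiset of $n$ points of $\mathbb L$ with $N$ locations, let $T\subset\mathbb R^d$ be finite, and let $\beta\in(0,1]$. In time $N|T|^{s+O(1)}\beta^{-1}\log n$, Algorithm 1 returns a set $P\subseteq T$ of at most $k$ centers with $\operatorname{Cost}(S,P)\le(1+\beta)V_{3/2}(S,T)$.*

## 5 PTAS FOR SKEWED DATASETS

*Proof of Theorem 1.1.* Run Algorithm 1 on $(X,T)$ with $\beta=\varepsilon/4$. By Lemma 4.3 and (1), it takes time $(n/\varepsilon)^{O(s)}$ and its cost is at most $(1+\varepsilon/4)(1+\varepsilon/2)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

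*Proof of Theorem 1.2.* Let $\beta$ be a sufficiently small constant multiple of $\varepsilon$. Compute $(S,T)$ by Lemma 3.2 with $\lambda=3/2$, and run Algorithm 1 on it. With probability at least $0.99$,
$$\operatorname{Cost}(X,P)\le(1+O(\beta))\,V_{3/2}(X,\mathbb R^d)\le(1+O(\beta))(1+\varepsilon/2)\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$
The total time is $\tilde O(nk)+K^{O(s)}$. ∎

## 6 GREEDY ALGORITHM FOR ARBITRARY METRICS

If a larger inflation factor is acceptable, neither local search nor geometry is needed.

**Lemma 6.1.** *In any metric space, given a nonempty $A\subseteq T$, one can deterministically find in time $\operatorname{poly}(n,|T|,\log\Lambda)$ a set $B\subseteq T$ with $|B|\le k-s$ such that $\Phi_1(X;A,B)\le\Phi_{14^z}(X;A,O)$ for every $O\subseteq T$ of size $k-s$.*

Trying every $A$ of size $s$ and applying (1) proves Theorem 1.3.

**Remark 6.2.** At $\varepsilon=1$ and $s=1$, Theorem 1.1 of [CSCD] gives a polynomial-time $2$-approximation for every dataset and every fixed $z$. This cannot extend to unbounded dimension unless P = NP. For some $c>0$, it is NP-hard to distinguish graphs in which $k$ vertices cover all edges from graphs in which any $k$ vertices miss at least a $c$ fraction of them (Petrank, 1994). Take a candidate $\mathbf e_u$ for each vertex and a data point $\mathbf e_u+\mathbf e_v$ for each edge. The optimum is $|E|$ in the first case and at least $c\,3^{z/2}|E|$ in the second. The ratio exceeds $2$ for large $z$.

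## A RELATED WORK

**Skewness and penalties.** The skewness condition and the idea of guessing the expensive centers come from [CSCD]. Once $A$ is fixed, the problem is clustering with penalties $\operatorname{dist}(x,A)^z$ (Charikar et al., 2001). Local search with penalties was studied by Hajiaghayi et al. (2012) and, for stable instances in doubling metrics, by Khodamoradi et al. (2025).

**Local search.** Summing test swaps and requiring a minimum improvement follow Arya et al. (2001). Rescaling one part of the objective is a device of Charikar and Guha (1999). Searching on a modified objective is known as non-oblivious local search, and Cohen-Addad et al. (2022) applied it to $k$-median.

**Approximation schemes in fixed dimension.** Friggstad et al. (2019) and Cohen-Addad et al. (2019; 2021) give schemes that need no skewness. Their dependence on $\varepsilon$ is too large to give the bounds above. The plan of Lemma 4.1 is due to Friggstad et al.: protect some close pairs, sparsify, cut randomly by scale and position, and balance. We select representatives after cutting, which avoids their preliminary filtering and their nets. Stating the result through $e(o,b)$ also replaces their four types of data point by two short cases. Our balancing step is the classical one-dimensional Steinitz argument.

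**Coresets and candidate centers.** The rounding map is an exponential grid in the manner of Har-Peled and Mazumdar (2004). Multiscale candidate sets appear in Matoušek (2000) and in [CSCD].

**Greedy algorithms.** The algorithm of Lemma 6.1 is a multiscale relative of the greedy method for $k$-center with outliers (Charikar et al., 2001). Descending through balls to select a center is due to Mettu and Plaxton (2003), and was simplified by Dupré la Tour and Saulpic (2024). Bajpai et al. (2021) use heavy paths of balls to round a linear program.

## B CORESET AND CANDIDATE CENTERS

*Proof of Lemma 3.1.* When $r\ge\beta$, the point $y$ moves by at most $\sqrt d\,h\le\beta r$.

For part 1, $h$ lies between $\beta^2/(2\sqrt d)$ and $\Delta$, so it takes $O(\log(2\Delta/\beta))$ values. The rounded point belongs to $h\mathbb Z^d$ and is within $2r\le4\sqrt d\,h/\beta$ of $G$. For each $h$ there are $O(|G|\beta^{-d})$ such points. Together with $G$, they form $\operatorname{Net}(G,\beta)$.

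For part 2, an integer point with $r<\beta$ lies in $G$ and stays fixed. Rounding down to a multiple of a power of two maps $\mathbb L$ into itself.

Part 3 is the triangle inequality when $r\ge\beta$. When $r<\beta$, it is trivial for $g=\pi(y)$. Every other $g\in G$ is at distance at least $1$ from $\pi(y)$, and hence at least $1/2$ from $y$. So $y$ moves by less than $\beta\le2\beta\operatorname{dist}(g,y)$. ∎

*Proof of Lemma 3.2.* The $D^z$-seeding algorithm of Arthur and Vassilvitskii (2007) finds, in time $O(nk)$, a set $G\subseteq X$ of at most $k$ points with expected cost $O(\log 2k)\,\mathrm{OPT}$. By Markov's inequality, for a fixed $\alpha=O(\log 2k)$ with $\alpha\ge1$, we have $\operatorname{Cost}(X,G)\le\alpha\,\mathrm{OPT}$ with probability at least $0.99$. Assume this event.

Let $S$ consist of the points $x'=\pi_{G,\beta/\alpha}(x)$ for $x\in X$. Let $T=\operatorname{Net}(S,\beta)$, built on the locations of $S$. Lemma 3.1 gives the size and time bounds, and it gives $\sum_x\operatorname{dist}(x,x')^z\le\beta^z\,\mathrm{OPT}$.

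The function $y\mapsto\min\{\operatorname{dist}(y,A),\lambda^{1/z}\operatorname{dist}(y,B)\}$ is $\lambda$-Lipschitz. So whenever $1\le|A\cup B|\le k$, the triangle inequality in $\ell_z$ gives
$$\bigl|\Phi_\lambda(S;A,B)^{1/z}-\Phi_\lambda(X;A,B)^{1/z}\bigr|\le\lambda\beta\,\mathrm{OPT}^{1/z}\le\lambda\beta\,\Phi_\lambda(X;A,B)^{1/z}.$$
With $1$ in place of $\lambda$, this proves the claim about $P$. It also shows that $V_\lambda(S,\mathbb R^d)\le(1+\lambda\beta)^zV_\lambda(X,\mathbb R^d)$.

Finally, project any center onto $[0,\Delta]^d$ and apply $\pi_{S,\beta}$. The result lies in $T$, and its distance to each point of $S$ grows by a factor of at most $1+2\beta$. Hence $V_\lambda(S,T)\le(1+2\beta)^zV_\lambda(S,\mathbb R^d)$. ∎

## C ANALYSIS OF INFLATED LOCAL SEARCH

### C.1 THE PARTITION

*Proof of Lemma 4.1.* Points of $O\cap B$ belong to every $B\triangle Q$, so we may discard them and assume that $O$ and $B$ are disjoint. For $u\in O\cup B$, let $\rho(u)>0$ be its distance to the set not containing it. We use one observation:

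$(*)$ If a point of $O$ and a point of $B$ lie in the same part, then every $B\triangle Q$ contains one of them.

**Gluing.** Scan the pairs $(o,b)\in O\times B$ in nondecreasing order of length $r=\operatorname{dist}(o,b)$. Glue $o$ to $b$ unless a previously glued point lies within distance $r$ of $\{o,b\}$. Glued pairs are disjoint, and we will never separate one.

Once $(o,b)$ has been scanned, some glued pair of length at most $r$ has an end within $r$ of $\{o,b\}$, and so has both ends within $2r$. By $(*)$, $e(o,b)\le2r$. Applying this to the pair that realizes $\rho(u)$ gives
$$\operatorname{dist}(u,B\triangle Q)\le3\rho(u)\quad\text{for all }u\text{ and }Q.\tag{2}$$

Each end $u$ of a glued pair of length $\ell$ satisfies $\ell/2\le\rho(u)\le\ell$. Indeed, if $\rho(u)<\ell/2$, the pair realizing $\rho(u)$ was scanned earlier. It left a glued point within $2\rho(u)<\ell$ of $u$, which would have prevented the gluing.

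Let $u^*$ be the partner of $u$ if $u$ is a glued point of $O$, and let $u^*=u$ otherwise. Then
$$\rho(u)/2\le\rho(u^*)\le2\rho(u),\qquad\operatorname{dist}(u,u^*)\le2\min\{\rho(u),\rho(u^*)\}.\tag{3}$$

**Cutting.** Let $M\ge2$ be a large constant, and choose $\theta$ uniformly from $[0,1)$. Give $u$ the level $j=\lfloor\theta+\log_M\rho(u^*)\rfloor$. For each level $j$, take an independent, uniformly shifted grid of side $L=M^{j-\theta+2}$. A point $u$ of that level satisfies
$$M\rho(u^*)<L\le M^2\rho(u^*).\tag{4}$$
Put $u$ and $v$ in the same *class* if they have the same level and $u^*,v^*$ lie in the same cell of its grid. Glued partners share a class.

By (3) and (4), a class lies in a cube of side $3L$. Divide this cube into $\lceil3\sqrt d\,M^3\rceil^d$ subcubes of diameter at most $L/M^3$. In each subcube, select one $O$-point and one $B$-point of the class, each if it exists. All selected points of the class, together with their partners, form one *block*. Each remaining glued pair or single point is a block of its own. Every block has at most $m=4\lceil3\sqrt d\,M^3\rceil^d$ points.

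**Balancing.** The *surplus* of a block is its number of $O$-points minus its number of $B$-points. The surpluses lie in $[-m,m]$ and sum to zero. Order the blocks so that every nonzero running sum is followed by a surplus of the opposite sign. All running sums then lie in $[-m,m]$.

If there are at most $2m+1$ blocks, merge them into one part. Otherwise two of the first $2m+2$ running sums agree. Merge the blocks between them into a part, remove it, and repeat. Every part is balanced and has size at most $t=m(2m+1)$.

**The expectation.** Fix $o,b$ and let $r=\operatorname{dist}(o,b)$. If $\rho(o)$ or $\rho(b)$ is at most $\eta r/3$, then (2) gives $e(o,b)\le\eta r$.

Otherwise both lie in $(\eta r/3,r]$. By (3), $\rho(o^*)$ and $\rho(b)$ differ by a factor of at most $6/\eta$, and $\operatorname{dist}(o^*,b)\le3r$. So $o$ and $b$ have different levels with probability at most $\log_M(6/\eta)$. For any $\theta$ giving them the same level, the grid separates $o^*$ from $b$ with probability at most $3dr/L\le9d/(\eta M)$, by (4).

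If neither event occurs, $o$ and $b$ share a class. One block then contains an $O$-point within $L/M^3\le r/M$ of $o$ and a $B$-point within the same distance of $b$. By $(*)$, $e(o,b)\le r/M$. Therefore
$$\mathbb E\,e(o,b)\le\frac rM+2r\Bigl(\log_M\frac6\eta+\frac{9d}{\eta M}\Bigr),$$
which is at most $\eta r$ when $M$ is large enough in terms of $\eta$ and $d$. ∎

### C.2 THE SWAP INEQUALITY

*Proof of Lemma 4.2.* Fix $x\in S$ and let $f_\lambda(r)=\min\{\operatorname{dist}(x,A)^z,\lambda r^z\}$. This is nondecreasing and concave in $\lambda$. Let $b\in B$ and $o\in O$ be nearest to $x$, at distances $a$ and $c$ respectively. It suffices to show that
$$D=\sum_Q\bigl(f_{5/4}(\operatorname{dist}(x,B\triangle Q))-f_{5/4}(a)\bigr)$$
has expectation at most $f_{3/2}(c)-f_1(a)$.

Put $R=\max\{a,c\}$ and $e=e(o,b)$. Every $B\triangle Q$ has a point within $R+e$ of $x$. Lemma 4.1 gives $0\le e\le4R$ and $\mathbb Ee\le2\eta R$. Bounding the convex function $(R+e)^z$ by its chord on $[0,4R]$ gives $\mathbb E(R+e)^z\le(1+5^z\eta/2)R^z=1.1R^z$. Hence
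$$\mathbb E f_{5/4}(R+e)\le f_{3/2}(R).$$
Only a part containing $b$ can make a positive contribution to $D$.

If $a\le c$, then $D\le f_{5/4}(c+e)-f_{5/4}(a)$, so $\mathbb ED\le f_{3/2}(c)-f_1(a)$.

If $a>c$, then $o\notin B$. The part containing $o$ contributes at most $f_{5/4}(c)-f_{5/4}(a)$. The other parts together contribute at most $f_{5/4}(a+e)-f_{5/4}(a)$. Thus
$$\mathbb ED\le f_{5/4}(c)+f_{3/2}(a)-2f_{5/4}(a)\le f_{3/2}(c)-f_1(a),$$
because concavity gives $f_1+f_{3/2}\le2f_{5/4}$. ∎

### C.3 ACCURACY AND RUNNING TIME

*Proof of Lemma 4.3.* If Step 1 applies or $k=s$, the output is optimal, and the optimal cost is at most $V_{3/2}(S,T)$. Otherwise let $(A,O)$ attain $V_{3/2}(S,T)$ with $|A|=s$ and $|O|=k-s$. Let $B$ be the final set for this $A$. The cost bound is immediate if $B=O$. If not, the partition has at most $k$ parts, and each is a swap that the algorithm rejected. By Lemma 4.2,
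$$\Phi_{3/2}(O)-\Phi_1(B)\ge-\frac\beta4\Phi_{5/4}(B)\ge-\frac\beta2\Phi_1(B).$$
So $\operatorname{Cost}(S,A\cup B)=\Phi_1(B)\le(1+\beta)V_{3/2}(S,T)$.

For the running time, let $r=\operatorname{dist}(S,T)$. Past Step 1, every solution assigns two distinct integer points to one center, so it costs at least $\max\{r,1/2\}^z$. For $k>s$, the initial value of $\Phi_{5/4}$ is at most $\frac54n(r+\sqrt d\,\Delta)^z$. The ratio of these bounds is $\operatorname{poly}(n)$, so each $A$ needs $O(k\beta^{-1}\log n)$ iterations. Each iteration takes time $N|T|^{O(1)}$, since $t$ is constant and $k\le|T|$. ∎

## D ANALYSIS OF THE GREEDY ALGORITHM

*Proof of Lemma 6.1.* The case $k=s$ is trivial. Rescale so that all nonzero distances lie in $[8,2^h]$, for an integer $h=O(\log2\Lambda)$.

**Weighted balls.** For each $x\in X$ and each level $i\in\{0,\dots,h\}$, create a ball $(x,i)$. A center *hits* this ball if it is within $2^i$ of $x$, and *covers* it if it is within $7\cdot2^i$. Give the ball weight $g_x(i+1)-g_x(i)\ge0$, where
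$$g_x(0)=0,\qquad g_x(i)=\min\{\operatorname{dist}(x,A),\,7\cdot2^i\}^z\quad(i\ge1).$$

Let $U(B,O)$ be the total weight of the balls that are neither covered by $B$ nor hit by $O$. For each $x$, these weights telescope to $g_x(i)$, where $i$ is the first level at which its ball is covered or hit. Hence, for nonempty $B,O\subseteq T$,
$$\Phi_1(X;A,B)\le U(B,\emptyset),\qquad U(\emptyset,O)\le\Phi_{14^z}(X;A,O).\tag{5}$$

**The algorithm.** Start with $B=\emptyset$, and call a ball *live* if $B$ does not cover it. A *chain* is a sequence $c_0,\dots,c_h\in T$ with $\operatorname{dist}(c_{i-1},c_i)\le2^{i+1}$. At each level $i$, it *collects* the live balls of that level hit by $c_i$. Repeat $k-s$ times: find a chain collecting maximum weight, and add its $c_0$ to $B$. Each round is a longest-path computation in a layered acyclic graph with $(h+1)|T|$ vertices.

**The exchange.** We claim that in each round, every nonempty $O\subseteq T$ contains a point $o$ with
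$$U(B\cup\{c_0\},O\setminus\{o\})\le U(B,O).$$
Let $j$ be the least level with $\operatorname{dist}(c_j,O)\le2^{j+1}$. It exists because level $h$ qualifies. Let $o\in O$ be nearest to $c_j$. Summing the steps of the chain gives $\operatorname{dist}(c_0,c_i)\le4\cdot2^i$ for all $i$.

Since $\operatorname{dist}(c_0,o)\le6\cdot2^j$, the center $c_0$ covers every ball of level at least $j$ hit by $o$. So the only balls that can enter the count $U$ are live balls of level below $j$ hit by $o$. Let $W$ be the total weight of all such balls.

The balls collected below level $j$ are covered by $c_0$. By the minimality of $j$, none of them is hit by $O$, so they all leave the count. Their weight is at least $W$, since otherwise the chain $(o,\dots,o,c_j,\dots,c_h)$ would collect more. This proves the claim.

Starting from any $O$ of size $k-s$, we apply the claim in every round and obtain $U(B,\emptyset)\le U(\emptyset,O)$ for the final $B$. The lemma follows from (5). ∎
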